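# On the optimality of the minimal error method among Krylov subspace methods: a proof by one inclusion

Claude

*Autonomous unpublished manuscript*

Consider a uniquely solvable equation with a bounded affine operator between real Hilbert spaces, with exact data and exact arithmetic. Pletnev proved that his $\infty$-moment minimal error method is, after any number of steps, at least as close to the solution as every Krylov subspace method with the same starting point. We prove this theorem by showing directly that, until the solution is reached, the span of the steps contains the Krylov subspace. The proof uses no orthogonality relations, linear independence, dimension count or polynomials. We also give short proofs that every memory length $m\ge1$ produces the same iterates and that these converge in norm. For a compact operator on an infinite-dimensional space, we reprove that the convergence is not uniform.

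**Keywords:** ill-posed problems, quadratic optimization in Hilbert space, minimal error method, Krylov subspaces, Craig's method.

## 1. Introduction

Linear inverse problems are commonly written as an operator equation
$$Aq=f .$$
Throughout, $A$ is an affine map from a real Hilbert space $H$ to another one, its linear part $A_0$ is bounded, and the equation has exactly one solution $q^*$. All computations are exact. We do not assume that $A_0$ has a bounded inverse.

The solution minimizes $J(q)=\frac12\|Aq-f\|^2$. With $B=A_0^*A_0$ we have
$$\nabla J(q)=B(q-q^*), \tag{1}$$
and therefore
$$\langle\nabla J(q),\,q-q^*\rangle=\|A_0(q-q^*)\|^2=2J(q)>0\qquad\text{for } q\ne q^*. \tag{2}$$
By (2), a small move along the antigradient from any $q\neq q^*$ strictly reduces the distance to $q^*$.

The $m$-moment minimal error method (MEM) of Pletnev [1] minimizes this distance over the directions spanned by the current gradient and the last $m$ steps. The main result of [1], its Theorem 1, states that for $m=\infty$ no method working in the Krylov subspaces does better. Our purpose is to give a simpler proof of that theorem under the same hypotheses. We also reprove Theorems 3 and 6 of [1], on convergence and its non-uniformity. No result of [1] is used.

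## 2. Earlier work built on related ideas

Minimizing the error over Krylov subspaces goes back to Craig [2]. King [3] and Hanke [4] studied it for ill-posed problems. The usual proof reduces Craig's method to conjugate gradients for $A_0A_0^*$ [5, §8.3.2]. It then relies on the standard theory of that method, which includes a joint induction on conjugacy and on two equalities of spans [6, Theorems 5.2 and 5.3]. Goujaud, Taylor and Dieuleveut [7] obtain the error-minimizing iterates in $\mathbb R^d$, together with a heavy-ball recurrence, from a spectral measure and its orthogonal polynomials.

The proof in [1] shows that each new gradient and each new step lie in the next Krylov subspace but not in the previous one. This works while the Krylov vectors are linearly independent. The dependent case is treated separately, using an orthogonality lemma derived from a Gram system.

The closest work, and the simplest earlier argument known to us, is that of Hegland and Rieger [8, Lemma 6, Theorems 7 and 11]. It concerns an accelerated Kaczmarz method in $\mathbb R^d$, but it carries over to the present setting. They observe that each step strictly reduces the error and so leaves the affine hull of the earlier iterates. They deduce that the iterates are affinely independent, show that their hull lies inside the affine Krylov space, and compare dimensions to get equality.

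The arguments in [1, 6, 8] all identify the span of the steps with the Krylov subspace. Optimality needs only one inclusion, namely that the span of the steps *contains* the Krylov subspace. We obtain it directly from two known observations. One is the strict decrease used in [8]. The other is that $B$ maps a step to a difference of gradients, which is one ingredient of the induction in [6]. Our contribution is that these two suffice, so the rest of each argument can be dropped. The statements of the theorems are not claimed as new.

## 3. Construction of the method

### *3.1. The multistep minimal error method*

Fix $q_0\in H$ and $m\in\{1,2,\dots,\infty\}$. Write $g_k=\nabla J(q_k)$ and $h_k=q_{k+1}-q_k$. The $m$-moment MEM is defined in [1] by
$$q_{k+1}=\arg\min\bigl\{\|q-q^*\|:\ q\in q_k+\mathrm{Lin}\{g_k,h_{k-1},\dots,h_{k-m}\}\bigr\}, \tag{3}$$
where steps with negative indices are omitted. The minimizer exists and is unique, being the nearest point of a finite-dimensional affine subspace. Once the method reaches $q^*$, it stays there.

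Unless another $m$ is named, we take $m=\infty$. Put
$$V_0=\{0\},\qquad V_k=\mathrm{Lin}\{h_0,\dots,h_{k-1}\}.$$
For $k\ge1$, the affine subspace from which $q_k$ was chosen contains $q_0,\dots,q_k$, and hence their affine hull $q_0+V_k$. So for every $k\ge 0$,
$$q_k\ \text{ is the point of }\ q_0+V_k\ \text{ nearest to }\ q^*. \tag{4}$$

### *3.2. Methods working in Krylov subspaces*

The Krylov subspaces of the problem are
$$K_0=\{0\},\qquad K_n=\mathrm{Lin}\{g_0,Bg_0,\dots,B^{n-1}g_0\}.$$
A method started at $q_0$ *works in Krylov subspaces* if its $n$-th iterate lies in $q_0+K_n$ for every $n$.

If $x\in q_0+K_k$, then $\nabla J(x)=g_0+B(x-q_0)\in K_{k+1}$. The class therefore includes every method whose steps are linear combinations of earlier steps and of the gradients computed so far. In particular, it includes (3).

### *3.3. The step in computable form*

This subsection recovers the formulas of [1], which do not involve $q^*$. It is not needed for Theorem 1.

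Put $e_k=q_k-q^*$ and suppose $e_k\neq0$. Let $s_k$ be the component of $-g_k$ orthogonal to $V_k$. By (4) we have $e_k\perp V_k$, so (2) gives $\langle s_k,e_k\rangle=-2J(q_k)\ne0$. The candidates in (3) are the points $q_k+\alpha s_k+v$ with $\alpha\in\mathbb R$ and $v\in V_k$, and
$$\|e_k+\alpha s_k+v\|^2=\|e_k\|^2-4\alpha J(q_k)+\alpha^2\|s_k\|^2+\|v\|^2 .$$
The minimum is attained at $v=0$, $\alpha=2J(q_k)/\|s_k\|^2$. Thus, until $q^*$ is reached, the steps are nonzero and mutually orthogonal, and
$$h_k=\frac{2J(q_k)}{\|s_k\|^2}\,s_k,\qquad s_k=-g_k+\sum_{j<k}\frac{\langle g_k,h_j\rangle}{\|h_j\|^2}\,h_j . \tag{5}$$

### *3.4. Composite functionals*

A functional $\frac12\sum_{l=1}^r\|A_lq-f_l\|^2$ whose terms have exactly one common zero is also covered. Take $A=(A_1,\dots,A_r)$ and $f=(f_1,\dots,f_r)$, with values in the orthogonal sum of the target spaces.

## 4. Theorems on optimality and convergence

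The assumptions of Section 1 are in force in all four theorems.

**Theorem 1. On the optimality of the $\infty$-moment MEM.**

*For every $q_0\in H$ and every $n\ge0$,*
$$\|q_n-q^*\|\le\|x-q^*\|\qquad\text{for all } x\in q_0+K_n .$$
*Thus no method that starts at $q_0$ and works in Krylov subspaces is closer to $q^*$ after $n$ steps.*

**Proof.** We may assume $n\ge1$ and $q_n\ne q^*$, so that no earlier iterate equals $q^*$ either. By (4), it suffices to show that $K_n\subset V_n$.

Let $k<n$. By (3), $h_k=cg_k+v$ for some $c\in\mathbb R$ and $v\in V_k$. By (2) this step strictly reduces the distance to $q^*$, and by (4) no step in $V_k$ can do that. Hence $c\neq0$, and
$$g_k=(h_k-v)/c\in V_{k+1}\qquad(k<n).$$
Since $Bh_j=g_{j+1}-g_j$ by (1), it follows that
$$BV_k\subset V_{k+1}\qquad(k<n). \tag{6}$$
Starting from $g_0\in V_1$, we obtain $Bg_0\in V_2,\ \dots,\ B^{n-1}g_0\in V_n$. So $K_n\subset V_n$.

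QED.

The proof never asks whether the Krylov vectors are independent, so the dependent case needs no separate treatment. It does not use the symmetry of $B$ either. Symmetry is what allows the old steps to be discarded, as the next theorem shows. This is the short recurrence known from [2, 7].

**Theorem 2. On the independence of the iterates from the memory length.**

*For every $m\ge1$, the $m$-moment and $\infty$-moment methods with the same starting point have the same iterates. In particular, Theorem 1 holds for every $m\ge1$.*

**Proof.** Consider the $\infty$-moment method at a point $q_k\ne q^*$. For $j\le k-2$, inclusion (6) with $n=k$ gives $Bh_j\in V_k$. Hence
$$\langle g_k,h_j\rangle=\langle e_k,Bh_j\rangle=0 .$$
By (5), $h_k\in\mathrm{Lin}\{g_k,h_{k-1}\}$, with $h_{-1}$ omitted. This also holds when $q_k=q^*$, since then $h_k=0$.

Suppose the two methods agree up to $q_k$. The set searched in (3) with memory $m$ lies in the set searched with infinite memory. We have just shown that it contains the minimizer over the larger set. So the next iterates agree too.

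QED.

Consequently, the differences between $m=1,2,5,\infty$ in the experiments of [1] would not appear, at equal numbers of steps, with exact data, gradients and arithmetic.

**Theorem 3. On convergence in norm.**

*For every $m\ge1$ and every $q_0\in H$, the iterates of the $m$-moment MEM satisfy $\|q_k-q^*\|\to0$.*

**Proof.** By Theorem 2 we may take $m=\infty$. By (3), $e_{k+1}$ is orthogonal to both $h_k$ and $g_k$.

The first relation gives $\|h_k\|^2=\|e_k\|^2-\|e_{k+1}\|^2$, so $\sum_k\|h_k\|^2\le\|e_0\|^2$. The steps are mutually orthogonal, so $\sum_kh_k$ converges and $e_k$ has a limit $e\in H$.

The second relation reads $\langle Be_k,e_{k+1}\rangle=0$. In the limit $\langle Be,e\rangle=0$, and (1) and (2) give $e=0$.

QED.

Theorem 3 of [1] assumes that $A_0$ is compact, and its proof goes through an eigenvector expansion of gradient descent. Neither is needed here.

The last result is Theorem 6 of [1], with its implicit assumption of infinite dimension written out. We replace its perturbation argument by an explicit starting point. The interpolation weights that define this point come from the worst-case analysis of Krylov methods by Greenbaum [9] and by Liesen and Tichý [10].

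**Theorem 4. On the absence of a uniform rate.**

*Suppose in addition that $H$ is infinite-dimensional and $A_0$ is compact. For every $\varepsilon\in(0,1)$ and $N\ge1$ there is $q_0$ with $\|q_0-q^*\|=1$ such that $\|x-q^*\|^2>\varepsilon$ for all $x\in q_0+K_N$.*

**Proof.** By the Hilbert–Schmidt theorem, an injective compact self-adjoint operator on an infinite-dimensional Hilbert space has a sequence of distinct nonzero eigenvalues tending to zero. This applies to $B$. Fix distinct eigenvalues $\lambda_1,\dots,\lambda_N$, let $\lambda_0$ be a further one, and let $w_0,\dots,w_N$ be corresponding orthonormal eigenvectors.

For a polynomial $P$ of degree at most $N$, Lagrange interpolation gives
$$P(0)=\sum_{i=0}^Nc_iP(\lambda_i),\qquad c_i=\prod_{j\ne i}\frac{\lambda_j}{\lambda_j-\lambda_i}.$$
As $\lambda_0\to0$, we have $c_0\to1$ and $c_i\to0$ for $i\ge1$, so $\Lambda=\sum_i|c_i|\to1$. Choose $\lambda_0$ with $\Lambda^{-2}>\varepsilon$ and put
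$$q_0=q^*+\sum_{i=0}^N\sqrt{|c_i|/\Lambda}\;w_i .$$
Then $\|q_0-q^*\|=1$. Every $x\in q_0+K_N$ satisfies $x-q^*=P(B)(q_0-q^*)$ for some $P$ with $\deg P\le N$ and $P(0)=1$. By the Cauchy–Schwarz inequality,
$$1=\Bigl(\sum_ic_iP(\lambda_i)\Bigr)^2\le\Lambda\sum_i|c_i|\,P(\lambda_i)^2=\Lambda^2\|x-q^*\|^2 .$$
Hence $\|x-q^*\|^2\ge\Lambda^{-2}>\varepsilon$.

QED.

## 5. Conclusion

The optimality of the $\infty$-moment minimal error method (Theorem 1) follows from two facts. Until the solution is reached, every step must use the current gradient. The operator $B$ maps each step to a difference of gradients. Together these place every competing iterate in the affine hull of the method's own iterates, where the last iterate is the nearest point to the solution.

Symmetry of $B$ is needed only to shorten the memory (Theorem 2) and in the results that follow. Compactness is used only for the lower bound (Theorem 4).
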